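# The Price of Sharding: Exact Bit-Width Limits for Gradient Quantization on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharded data parallelism stores the optimizer state of each parameter block on one worker. The other workers must therefore quantize that block's gradients without knowing which errors matter. We determine what this costs in the noisy quadratic model. The block has dimension $d\to\infty$, its Hessian $H$ has bounded condition number and is known to its owner, gradient noise is $\mathcal N(0,H)$, and there is no error feedback across steps. We optimize over all interactive protocols that spend $b$ bits per gradient coordinate.

First, let $H$ have any distribution, and let each sender receive $\beta d^2$ bits, where $\beta>0$. For large $b$, the least relative increase in loss is $(1+o(1))4^{\Delta(\beta)-b}$, where $\Delta$ is the distortion–rate function of $H^{-1}$ under Stein's loss.

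Second, let $H$ have a fixed spectrum and a uniformly random eigenbasis, and let each sender receive $o(d^2)$ bits. We then find the exact optimum at every $b$ and show that the received bits do not help. At high precision, sharding costs $\frac12\log_2(\mathrm{GM}/\mathrm{HM})$ extra bits per coordinate, where GM and HM are the geometric and harmonic means of the spectrum. For one spectrum, every four-bit protocol raises the loss by at least 37.5%, against 0.4% when the senders know $H$.

## 1 Introduction

Large models are commonly trained with sharded data parallelism (ShardedDP), which divides the optimizer state among the workers [1]. Each step sends gradients to the owners of the shards and returns updated weights. QSDP [2] and ZeRO++ [3] quantize both transfers. With SDP4Bit, Jia et al. [4] bring both close to four bits and observe almost no change in validation loss.

It is natural to ask how many bits are needed in general. The analysis in [4] bounds the gradient norm of SGD in terms of the Euclidean error of the compressor. The final loss depends on a different quantity. Near a minimum, a gradient error $\xi$ costs an amount proportional to $\xi^\top H^{-1}\xi$. A worker with a replica of the curvature statistics could whiten its gradient before rounding it, but sharding removes that replica.

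There are several conceivable remedies. The owner could use its statistics to decode, send a summary of them, or question the sender adaptively. *The question is how much of the benefit of replicated state any such protocol can recover.*

We study this question in the noisy quadratic model of Section 2, where the owner knows $H$ and each gradient is encoded without error feedback. Our contributions are as follows.

- **The exchange rate between replicated state and bit-width.** For every distribution of Hessians with bounded spectrum and every budget of $\beta d^2$ received bits, we find the optimal loss with its leading constant at high precision (Theorem 4.1). The precision needed for this law does not grow with $d$.
- **The exact optimum at every bit-width.** For a fixed spectrum, a uniformly random eigenbasis and $o(d^2)$ received bits, we give a formula for the optimal loss at every $b>0$ (Theorem 4.2). In this setting no fixed bit-width keeps the loss within a constant factor of full precision for all spectra.
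- **One protocol that attains both limits.** It preconditions with whatever summary the sender has, rounds to a dithered lattice, and sends a hash that the owner decodes using $H$.

The protocol is built from classical parts. The main work is in the two lower bounds, which allow nonlinear encoders, unlimited computation and any number of rounds.

## 2 Preliminaries

We write $\log$ for the base-two logarithm, $|\cdot|$ for the Euclidean norm, and $\Theta=H^{-1}$.

### 2.1 Sharded Data Parallelism

We consider one shard with loss
$$f(w)=\tfrac12(w-w^*)^\top H(w-w^*),\qquad w^*\sim\mathcal N(0,I_d).$$
The matrix $H$ is random and independent of $w^*$. Its distribution is public and satisfies
$$\lambda_-I\preceq H\preceq\lambda_+I,\qquad K=\lambda_+/\lambda_-,$$
for positive constants $\lambda_\pm$ independent of $d$.

The *owner* of the shard knows $H$, which represents its optimizer state. There are $n$ *senders*. Sender $j$ obtains one stochastic gradient
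$$g_j=H(w_j-w^*)+x_j,\qquad x_j=H^{1/2}z_j,$$
where the $z_j$ are independent standard Gaussian vectors. Taking the noise covariance equal to the Hessian is the usual noisy quadratic model [5]. The two agree at the optimum of a well-specified log-loss.

All limits have $d\to\infty$, $n\to\infty$ and $\log n=o(d)$.

### 2.2 Collective Communication with Quantization

All parties share unlimited randomness. At each move, the owner selects a sender and either writes one bit to it or reads one bit from it. A sender sees only the shared randomness, its own moves and its own gradient. It chooses when to draw the gradient, and at which point $w_j$, from its history. We require $|w_j|\le d^2$; any polynomial would serve. Finally the owner outputs $\hat w$.

A **$(b,B)$-protocol** reads at most $bnd$ bits in total and writes at most $B$ bits to each sender, both in expectation. The budget $B$ covers everything a sender is told or has stored about the problem, including the weights.

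Collectives with a fixed schedule, such as rings and two-level all-to-all exchanges, can be relayed through the owner, with all transmitted bits charged to $b$. The senders can represent the workers in one step, or the worker–step pairs of a whole run without gradient residuals, as in [4]. Carrying a residual from one step to the next is outside the model.

With unquantized gradients the optimal loss is $(1+o(1))d/(2n)$. We define the optimal **overhead** as
$$\kappa_d(b,B)=\inf_{(b,B)\text{-protocols}}\ \frac{2n}{d}\,\mathbb Ef(\hat w)-1 .$$

## 3 Methodology

### 3.1 Summarizing the Preconditioner

Given a summary $W$ of $H$, a sender can form $\bar\Theta=\mathbb E[\Theta\mid W]$. Define
$$\Delta_d(\beta)=\inf_{W:\ I(H;W)\le\beta d^2}\ \frac1{2d}\,\mathbb E\big[\log\det\bar\Theta-\log\det\Theta\big]. \tag{1}$$
Up to normalization, this is the distortion–rate function of $\Theta$ under Stein's loss $\operatorname{tr}(\Theta\Omega^{-1})-\ln\det(\Theta\Omega^{-1})-d$. Indeed, the best reconstruction $\Omega$ given $W$ is $\bar\Theta$, and $\mathbb E\operatorname{tr}(\Theta\bar\Theta^{-1})=d$.

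The function $\Delta_d$ is nonincreasing, takes values in $[0,\frac12\log K]$, and is convex by time sharing. It is therefore Lipschitz near each $\beta>0$, uniformly in $d$.

### 3.2 Hashed Lattice Quantization

By Rogers' theorem [6], there are lattices in $\mathbb R^d$ with covering density $e^{o(d)}$. For a *precision* $\omega>0$, scale such a lattice to covering radius $\sqrt{d/\omega}$. Then rotate and shift it uniformly, using fresh shared randomness.

Rounding $g$ to the nearest point gives $y=g+\xi$. Given the rotation, $\xi$ is uniform on the Voronoi cell. Hence $\xi$ is independent of $g$, is spherically symmetric, and satisfies
$$|\xi|^2\le d/\omega,\qquad \operatorname{Cov}\xi\preceq I/\omega .$$

Label the lattice points with independent infinite random bit strings. Suppose the owner has a center $\mu_0$ and a covariance $\Gamma$ for $g$. For a slack $\zeta>0$, it reads the first
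$$\left\lceil\tfrac12\log\det(I+\omega\Gamma)+\zeta d\right\rceil \tag{2}$$
bits of the label of $y$. It outputs a lattice point with this prefix in the ellipsoid
$$(y-\mu_0)^\top(\Gamma+I/\omega)^{-1}(y-\mu_0)\le(1+\zeta)d,$$
or $\mu_0$ if there is none. We call this procedure $\mathrm{Send}(g;\omega,\Gamma,\mu_0)$. The sender needs neither $\Gamma$ nor $\mu_0$.

**Lemma 3.1.** *Fix $\zeta>0$, and let $\omega$ and the eigenvalues of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. If $g\sim\mathcal N(\mu,\Gamma)$ and $|\mu-\mu_0|^2=o(d)$, then Send outputs $y$ with probability $1-e^{-\Omega(d)}$.*

**Algorithm 1: Precondition, round and hash.** All gradients are drawn at $w_j=0$.

1. The owner sends a summary $W$, and everyone sets $A=\bar\Theta^{1/2}$. Without a summary, $A=I$.
2. The first $\lceil\sqrt n\rceil$ senders run $\mathrm{Send}(g_j;1,H+H^2,0)$. The owner averages the results to obtain $\mu_0$.
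3. Every other sender has a precision $\omega_j\ge0$. If $\omega_j=0$ it is silent. Otherwise the owner obtains $y_j=A^{-1}\,\mathrm{Send}(Ag_j;\omega_j,AHA,A\mu_0)$.
4. With $N_j=H+A^{-2}/\omega_j$, the owner outputs $\hat w=-\Theta\big(\sum_jN_j^{-1}\big)^{-1}\sum_jN_j^{-1}y_j$.

## 4 Theoretical Analysis

### 4.1 Counterexample to a Universal Bit-Width

**Counterexample 4.1.** Let half the eigenvalues of $H$ equal $1$ and half equal $K$, with a uniformly random eigenbasis. If $B=o(d^2)$, then
$$\lim_{d\to\infty}\kappa_d(b,B)\ \ge\ \frac{\log(1+K)}{8b}-\frac12 .$$
For $K=2^{20}$ and $b=4$, the limit is at least $3/8$.

Senders who know $H$ instead achieve overhead $1/(4^b-1)$ for every $K$, which is $1/255$ at four bits. This value can be approached with $B=Cd^2$ by taking $C$ large, depending on $K$.

### 4.2 The Optimal Overhead

Our first theorem places no restriction on the distribution of $H$ beyond Section 2.1. All proofs are in Appendix A.

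**Theorem 4.1 (Replicated state versus bit-width).** *In the model of Section 2, for every sequence of distributions of $H$ and every $\beta>0$,*
$$\lim_{b\to\infty}\ \limsup_{d\to\infty}\ \left|\frac{\kappa_d(b,\beta d^2)}{4^{\Delta_d(\beta)-b}}-1\right|=0 .$$
*Algorithm 1 attains this limit with one common precision.*

**Remark 4.1.** A small overhead $\kappa$ thus requires $\frac12\log(1/\kappa)+\Delta_d(\beta)+o(1)$ bits per coordinate. At high precision, the best use of the $\beta d^2$ bits is to describe one approximate preconditioner before any gradient is seen.

For low precision we use a rotation-invariant ensemble.

**Assumption 4.1.** Numbers $0<\lambda_1\le\dots\le\lambda_L$ are fixed, $d=Ls$, and $H=U\Lambda U^\top$. Here $\Lambda=\operatorname{diag}(\lambda_1I_s,\dots,\lambda_LI_s)$ and $U$ is a Haar orthogonal matrix.

Write $\operatorname{avg}_a$ for the average over $a=1,\dots,L$. Let AM, GM and HM be the arithmetic, geometric and harmonic means of the $\lambda_a$.

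**Definition 4.1.** For a finitely supported distribution $\pi$ of $\omega\ge0$, put
$$R(\omega)=\tfrac12\operatorname{avg}_a\log(1+\omega\lambda_a),\qquad J_a(\pi)=\mathbb E_\pi\frac{\omega\lambda_a}{1+\omega\lambda_a},$$
$$\Phi(b)=\inf_{\pi:\ \mathbb E_\pi R(\omega)\le b}\ \operatorname{avg}_a\frac1{J_a(\pi)}-1 .$$

**Theorem 4.2 (Every bit-width).** *In the model of Section 2, under Assumption 4.1, for every $b>0$ and every $B=o(d^2)$,*
$$\lim_{d\to\infty}\kappa_d(b,B)=\Phi(b).$$
*Algorithm 1 attains this limit with $B=0$. As $b\to\infty$,*
$$\Phi(b)=(1+o(1))\,\frac{\mathrm{GM}}{\mathrm{HM}}\,4^{-b}.$$

**Remark 4.2.** Under Assumption 4.1, every compressor is matched by a mixture of channels that add white noise. Neither a replica of the weights, nor a preconditioner of rank $o(d)$ stored at constant precision, nor an adaptive dialogue of length $o(d^2)$ improves the limit. By Counterexample 4.1, the order $d^2$ is sharp.

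For the spectrum of that counterexample, the exchange rate is explicit.

**Proposition 4.3.** *For the ensemble of Counterexample 4.1, there is an absolute constant $C$ such that*
$$\tfrac14\log K-2\beta-\tfrac12\ \le\ \Delta_d(\beta)\ \le\ \max\{\tfrac14\log K-2\beta,\ 0\}+C .$$

Up to an additive constant, each bit removed from the gradient format therefore costs $d^2/2$ bits of state at every sender, until the price of sharding is gone.

## 5 Evaluation

We evaluate the formulas and report no training experiments. As a baseline, consider an idealized rotate-and-round quantizer whose decoder ignores $H$. We model it as adding white noise of variance $\mathrm{AM}/(4^b-1)$. Averaging its outputs gives overhead $(\mathrm{AM}/\mathrm{HM})/(4^b-1)$.

**Table 1.** Extra bits per coordinate relative to senders who know $H$, under Assumption 4.1, as the target overhead tends to zero.

| Spectrum | Rotate and round: $\frac12\log\frac{\mathrm{AM}}{\mathrm{HM}}$ | Optimum for $B=o(d^2)$: $\frac12\log\frac{\mathrm{GM}}{\mathrm{HM}}$ |
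|---|---|---|
| $\{1,10^2\}$ | 2.34 | 1.17 |
| $\{1,10^4\}$ | 5.64 | 2.82 |
| $\{1,10^6\}$ | 8.97 | 4.48 |
| $\{a^{-2}:1\le a\le1000\}$ | 4.55 | 0.64 |

The last column is unavoidable in this regime. The difference between the columns, $\frac12\log(\mathrm{AM}/\mathrm{GM})$, can be saved by decoding with the state that the owner already holds. For the power law this is almost four bits.

## 6 Related Work

QSDP [2] and SDP4Bit [4] give convergence guarantees for particular quantized sharded methods. Philippenko and Dieuleveut [7] show, for given compressors, that the least-squares loss depends on the compression covariance weighted by $H^{-1}$. Lower bounds for bit-limited estimation and optimization with isotropic Gaussian noise appear in [8–11]. Our reduction to one sender follows the Fisher-information approach of [12].

Decoding a hash with side information is due to Wyner and Ziv [13]. Lattice and modulo versions have been used for distributed mean estimation [14, 15].

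The closest antecedents of (1) are the results of Linder, Zamir and Zeger [16] and Martinian, Wornell and Zamir [17]. For memoryless sources at high resolution, an encoder ignorant of a distortion weight $q$ loses $\frac12(\log\mathbb Eq-\mathbb E\log q)$ bits. That theory suggests (1), but it lets the resolution grow at fixed dimension. Here the dimension grows first and the protocol is interactive. The decoder's likelihood can then vary exponentially over a quantization cell.

Harbuzova, Ordentlich and Polyanskiy [18] study the opposite asymmetry, in which only the encoder knows the metric. For an isotropic Gaussian source they bound the penalty by 0.11 bit, using the same rate expression $R(\omega)$. In our setting the penalty is unbounded.

Error variances of the form $(1/\lambda+\omega)^{-1}$ are familiar from subordination in free probability [19] and from message passing with rotation-invariant matrices [20]. Lemma A.4 is a one-sided version for arbitrary likelihoods. Adding a weak Gaussian observation to remove correlations is the method of stochastic localization [21, 22]. We apply it to the gradient in one proof and to the preconditioner in the other.

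## 7 Conclusion

On noisy quadratics, the bit-width that sharded training needs is set by how well the senders know the inverse Hessian. We determined this dependence at high precision for every quadratic state budget, and at every precision for subquadratic budgets with a random eigenbasis. The exact value for finite $b$ and $B=\Theta(d^2)$ remains open. Our decoder uses exhaustive search, and our results do not cover nonquadratic losses or error feedback across steps.

## Appendix A: Proofs

### A.1 Upper Bounds

**Proof of Lemma 3.1.** Let $G=(\Gamma+I/\omega)^{-1}$ and $x=g-\mu$. Write $\xi=|\xi|z/|z|$ with $z$ standard Gaussian and independent of $x$.

For any fixed $\epsilon>0$, the Gaussian quadratic forms $x^\top Gx$, $z^\top Gz$, $x^\top Gz$ and $|z|^2$ are within $\epsilon d$ of their means, except with probability $e^{-\Omega(d)}$. Since $|\xi|^2\le d/\omega$ and $\operatorname{tr}G\Gamma+\operatorname{tr}G/\omega=d$, the point $y$ lies in the ellipsoid with probability $1-e^{-\Omega(d)}$.

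Averaged over the shift, the number of lattice points in the ellipsoid is its volume divided by the cell volume. This is at most $e^{o(d)}(1+\zeta)^{d/2}\det(I+\omega\Gamma)^{1/2}$. By (2) and a union bound, another of these points shares the prefix of $y$ with probability $e^{-\Omega(d)}$. ∎

**Loss of Algorithm 1.** Let the nonzero $\omega_j$ lie in a fixed compact subset of $(0,\infty)$. First consider the ideal run, in which every call returns its true lattice point. Put $\mu=-Hw^*$. Given $(H,W,w^*)$, the $y_j$ are independent, with mean $\mu$ and covariance at most $N_j$. The ideal loss is therefore at most
$$\tfrac12\,\mathbb E\operatorname{tr}\Big[\Theta\Big(\sum_jN_j^{-1}\Big)^{-1}\Big]. \tag{3}$$

Given $H$, we have $g_j\sim\mathcal N(0,H+H^2)$, so Lemma 3.1 applies in step 2. The errors $x_j+\xi_j$ in that step are independent and sub-Gaussian with a constant parameter. Hence $|\mu_0-\mu|^2=O(d/\sqrt n)$ except with probability $e^{-d}$, and the lemma applies in step 3.

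The real and ideal runs thus differ with probability at most $ne^{-\Omega(d)}$. Since $|\hat w|=O(\sqrt d)$ always, Cauchy–Schwarz shows that failures add $o(d/n)$ to (3). Step 2 reads $o(nd)$ bits.

**Upper bound in Theorem 4.1.** Choose $W$ within $\zeta$ of the infimum defining $\Delta_d(\beta-\zeta)$. With shared randomness, a channel from $H$ to $W$ can be simulated exactly by a prefix code of expected length at most $I+\log(I+1)+5$, where $I=I(H;W)$ [24]. This fits the budget for large $d$.

Use a common precision $\omega$. As $\mathbb E\operatorname{tr}(\Theta\bar\Theta^{-1})=d$, (3) gives overhead at most $1/\omega+o(1)$. The matrix $\Gamma=AHA$ satisfies $\Gamma\succeq I/K$, so $I+\omega\Gamma\preceq(\omega+K)\Gamma$. By (2), the bit-width is at most
$$\tfrac12\log(\omega+K)+\Delta_d(\beta)+O(\zeta)+o(1).$$
Letting $\zeta\to0$ gives $\kappa_d\le(4^{b-\Delta_d(\beta)}-K)^{-1}+o(1)$ for large $b$.

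**Upper bound in Theorem 4.2.** Take $A=I$ and a feasible $\pi$. Silence a small fraction of the senders to pay for the slack, and assign precisions to the others in the proportions $\pi$. Let the slack and then this fraction tend to zero. Then (2) and (3) give overhead $\operatorname{avg}_a1/J_a(\pi)-1$.

**Informed senders.** If $A=\Theta^{1/2}$, then $\Gamma=I$ and $\omega$ can approach $4^b-1$. Alternatively, let $W$ be the nearest point to $\Theta$ in an operator-norm $\epsilon$-net. This takes $O(d^2)$ bits and gives $\Gamma=I+O(\epsilon)$, with constants depending on $\lambda_\pm$. This proves the positive claims of Counterexample 4.1.

### A.2 Reduction to One Sender

In Sections A.2–A.4 we measure information in nats. Thus $b,B,\beta,R$ and $\Delta_d$ are multiplied by $\ln2$, and $4^{-b}$ becomes $e^{-2b}$. We write $\mathrm{Ent}$ for discrete entropy and $h$ for differential entropy. We use three facts.

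**(F1)** [22, 23] Let $X$ have finite fourth moment. Let $Z_t$ be $tX$ plus an independent standard Brownian motion, and put $C_t=\operatorname{Cov}(X\mid Y,Z_t)$ for arbitrary side information $Y$. Then
$$\tfrac{d}{dt}I(X;Z_t\mid Y)=\tfrac12\mathbb E\operatorname{tr}C_t\le\tfrac12\mathbb E|X|^2,\qquad \tfrac d{dt}\mathbb E\operatorname{tr}C_t=-\mathbb E\|C_t\|_F^2 .$$

**(F2)** If $X\in\mathbb R^s$ and $\mathbb E|X|^2=O(d)$, then
$$h(X)\le\tfrac s2\,\mathbb E\ln\frac{2\pi\mathrm e\,(|X|^2+1)}{s}+O(\ln d).$$
To see this, condition on $\lceil|X|^2\rceil$, which has entropy $O(\ln d)$, and apply the Gaussian maximum-entropy bound.

**(F3)** Let $c,D_0>0$ satisfy $c\,e^{-2b}(1+2b)\le D_0$. If $r\ge0$ is random with $\mathbb Er\le b$, then $\mathbb E\min\{D_0,ce^{-2r}\}\ge ce^{-2b}$. Indeed, both terms of the minimum lie above the tangent to $ce^{-2r}$ at $b$.

Call $(H,x,M)$ **blind** if $x\sim\mathcal N(0,H)$ given $H$, and the density of $x$ given $(H,M)$ is proportional to
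$$\psi_M(x)\exp(-x^\top\Theta x/2), \tag{4}$$
where $\psi_M\ge0$ depends only on $M$. Its *rate* is $I(x;M\mid H)/d$ and its *knowledge* is $I(H;M)$.

Appending to $M$ a variable generated from $(H,M)$ changes neither (4) nor the rate. Appending a variable generated from $(x,M)$ multiplies $\psi_M$ by its likelihood. Both operations preserve blindness.

**Lemma A.1.** *Consider a $(b,B)$-protocol with $B=O(d^2)$, and let $r_jd$ be the expected amount read from sender $j$. There are blind triples $(H,x_j,M_j)$ with rate at most $r_j$ and knowledge at most $B+O((1+r_j)d\ln d)$ for which the following holds.*

*Let $P$ be an orthogonal projection of fixed rank $s$ that commutes with $H$ and depends only on $H$ and independent randomness. Put*
$$D_j(P)=\tfrac1s\,\mathbb E\big|PH^{-1/2}(x_j-\mathbb E[x_j\mid H,M_j])\big|^2 .$$
*Then*
$$\mathbb E|PH^{1/2}(\hat w-w^*)|^2\ \ge\ \frac{s}{1/\lambda_-+\sum_j(1-D_j(P))}. \tag{5}$$

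*Proof.* Let $\rho$ be the shared randomness, $\Pi$ the full transcript and $\Pi_j$ the history of sender $j$. Put $\mu_j=H(w_j-w^*)$, with $w_j=0$ if no gradient is drawn. Set $M_j=(\rho,\Pi_j,\mu_j)$.

*Blindness.* Fix $(H,w^*,\rho)$ and a transcript consistent with the owner's rules. This transcript occurs exactly when each $\mu_j+x_j$ lies in a set determined by $(\rho,\Pi_j)$. Given $\mathcal G=(H,w^*,\rho,\Pi,P)$, the $x_j$ are therefore independent and have densities of the form (4). The law of $x_j$ depends only on $(H,M_j)$.

*Rate.* Fix $H,w^*,\rho$ and the other senders' noises, all of which are independent of $x_j$ given $H$. The execution is then a binary decision tree in the replies of sender $j$. Its entropy is at most its expected depth, which gives the rate bound.

*Knowledge.* Describe $\Pi_j$ by its bits, the number of reads, and the lengths of the runs of writes between reads. Using logarithmic codes for these integers, Jensen's inequality gives $\mathrm{Ent}(\Pi_j)\le B+O((1+r_jd)\ln d)$. Since $w_j$ is a function of $(\rho,\Pi_j)$,
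$$h(\mu_j\mid H,\rho,\Pi_j)=h(Hw^*\mid H)-I(w^*;\Pi_j\mid H,\rho).$$
Consequently
$$I(H;M_j)\le I(H,w^*;\Pi_j\mid\rho)+h(\mu_j)-h(Hw^*\mid H)\le\mathrm{Ent}(\Pi_j)+O(d\ln d).$$

*Loss.* Put $\theta=H^{1/2}w^*$, $\hat\theta=H^{1/2}\hat w$ and $S=\Theta\theta+\sum_jz_j$. The run is a function of $H$, $\rho$ and the vectors $\theta-z_j$. Given $H$, the Gaussian vector $S$ is uncorrelated with these vectors, and hence independent of them. Also $\mathbb E[S\theta^\top\mid H]=I$. Thus
$$s=\mathbb E\langle P(\theta-\hat\theta),S\rangle=\mathbb E\big\langle P(\theta-\hat\theta),P\,\mathbb E[S\mid\mathcal G]\big\rangle .$$
Conditional independence gives
$$\mathbb E|P\,\mathbb E[S\mid\mathcal G]|^2=\mathbb E\operatorname{tr}(P\Theta)+ns-s\sum_jD_j(P).$$
Cauchy–Schwarz yields (5). ∎

### A.3 Lower Bound in Theorem 4.1

The residual $e$ left by a protocol may be correlated with $\Theta$, so it could be short in the true metric and long in the metric known to the sender. The next lemma shows that a noisy view of $\Theta$ reduces this difference to fourth order in $e$.

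**Lemma A.2 (Decoupling).** *Suppose that $x$ has conditional density (4). Let $m,v$ be functions of $M$ with $|\Theta m-v|\le1/(2\sqrt d)$, and suppose that $e=x-m$ satisfies $|e|^2\le d$. Let $Z_t$ be $t\Theta$ plus an independent Brownian motion in the space of symmetric matrices with the Frobenius norm. Put $\bar\Theta_t=\mathbb E[\Theta\mid M,Z_t]$. For every $T>0$ there is $t\in[T,2T]$ such that*
$$\mathbb E\,e^\top(\bar\Theta_t-\Theta)e\le\frac{\mathbb E|e|^4}{T}+1 .$$

*Proof.* Denote the left side by $G(t)$. Put $m_4=\mathbb E|e|^4$ and $\varphi(t)=I(x;H\mid M,Z_t)$. Let $\nu_H$ be the law (4), and draw $H'$ independently from the law of $H$ given $(M,Z_t)$.

By convexity, $\varphi(t)\le\mathbb E\,\mathrm{KL}(\nu_H\|\nu_{H'})$. Average this divergence with its reverse. The normalizing constants and the term $m^\top(\Theta'-\Theta)m$ cancel. Since $|(\Theta'-\Theta)m|\le d^{-1/2}$, we obtain
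$$2\varphi(t)\le\mathbb E\big[e^\top(\Theta'-\Theta)e+2e^\top(\Theta'-\Theta)m\big]\le G(t)+2. \tag{6}$$

As $Z_t$ is independent of $x$ given $(H,M)$,
$$\varphi(t)=\varphi(0)-I(H;Z_t\mid M)+I(H;Z_t\mid M,x).$$
By (F1) and orthogonality, $-2\varphi'(t)=\mathbb E\|\bar\Theta_t-\mathbb E[\Theta\mid M,x,Z_t]\|_F^2$. The matrix $ee^\top$ is a function of $(M,x)$, so Cauchy–Schwarz gives
$$G(t)^2\le-2m_4\,\varphi'(t). \tag{7}$$

While $\varphi>1$, (6) and (7) imply $\varphi'\le-2(\varphi-1)^2/m_4$. Since $\varphi$ is nonincreasing, integration gives $\varphi(T)\le1+m_4/(2T)$. Since $\varphi\ge0$, some $t\in[T,2T]$ has $-\varphi'(t)\le\varphi(T)/T$. For this $t$, (7) gives $G(t)^2\le2m_4/T+(m_4/T)^2\le(m_4/T+1)^2$. ∎

**Lemma A.3.** *For all $\beta,\eta>0$ there is $D_0>0$, depending only on $\beta,\eta,\lambda_\pm$, with the following property. For blind triples with knowledge at most $(\beta+o(1))d^2$ and rate at most $r$, the error $D=\frac1d\mathbb E|H^{-1/2}(x-\mathbb E[x\mid H,M])|^2$ satisfies, uniformly,*
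$$D\ge\min\{D_0,\ e^{2(\Delta_d(\beta)-\eta-r)}\}-o(1).$$

*Proof.* We choose small constants $\delta$, $\tau\le1$ and $D_0$ at the end. Assume $D\le D_0$.

Round $\mathbb E[x\mid H,M]$ to a nearest point $m$ of $d^{-1}\mathbb Z^d$, and round $\Theta m$ to a nearest point $v$ of the same grid. Put $e=x-m$ and $S=\mathbf 1\{|e|^2\le\tau d\}$. Then
$$D':=\mathbb E\,e^\top\Theta e/d=D+o(1),\qquad \Pr(S=0)\le\lambda_+D'/\tau .$$
Append $(m,v,S)$, which has entropy $O(d\ln d)$, to $M$.

Apply Lemma A.2 to the law conditioned on $S=1$, with $T=\delta d$, and append the resulting $Z_t$. Call the enlarged message $M'$, and put $\bar\Theta=\mathbb E[\Theta\mid M']$. Its rate is at most $r+o(1)$. By (F1), its knowledge is at most $(\beta+2\delta/\lambda_-^2)d^2$ for large $d$.

Let $Y=e^\top\bar\Theta e/d$. On $S=1$ we have $|e|^4/T\le(\tau\lambda_+/\delta)\,e^\top\Theta e$. On $S=0$ we use $Y/K\le e^\top\Theta e/d$. Together with Lemma A.2, these give
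$$\mathbb E[K^{S-1}Y]\le(1+\tau\lambda_+/\delta)D'+1/d .$$
By Jensen's inequality,
$$\mathbb E\ln(Y+1/d)\le\ln(D'+2/d)+\frac{\tau\lambda_+}{\delta}+\frac{\lambda_+D'\ln K}{\tau}. \tag{8}$$

Now $I(x;M'\mid H)\ge h(x\mid H)-h(e\mid M')$. Applying (F2) to $\bar\Theta^{1/2}e$ yields
$$r+o(1)\ge\frac1{2d}\mathbb E[\ln\det\bar\Theta-\ln\det\Theta]-\frac12\mathbb E\ln(Y+1/d).$$
The first term on the right is at least $\Delta_d(\beta+2\delta/\lambda_-^2)$. Choose $\delta$ so that this is at least $\Delta_d(\beta)-\eta/2$ for all $d$. Then choose $\tau$, and finally $D_0$, so that the last two terms of (8) sum to at most $\eta/2$ for large $d$. Rearranging proves the claim. ∎

**Completion of Theorem 4.1.** Apply Lemma A.3 to the triples of Lemma A.1 with $r_j\le\ln d$. For the other senders its conclusion holds trivially. Let $\bar D$ be the average of the $D_j(I)$. Since the average of the $r_j$ is at most $b$, (F3) gives
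$$\bar D\ge e^{2(\Delta_d(\beta)-\eta-b)}-o(1)$$
for all $b$ above a threshold independent of $d$. By (5) with $P=I$, the overhead is at least $\bar D-o(1)$. As $\eta$ is arbitrary, this matches the upper bound. ∎

### A.4 Lower Bound in Theorem 4.2

For an orthogonal matrix $V$, let $V_a$ be its $a$th block of $s$ columns. Put $\Theta_V=V\Lambda^{-1}V^\top$ and $q_V(e)=e^\top\Theta_Ve/2$. The *profile* of $e$ in $V$ is the vector with entries $E_a=|V_a^\top e|^2/s$.

For $E\in(0,\infty)^L$, define the added precisions $\omega_a=1/E_a-1/\lambda_a$. Call $E$ **forbidden** if $\omega_a>\omega_{a'}$ for some pair with $\lambda_a<\lambda_{a'}$. A sender that whitens its gradient produces such a profile. We show that any one likelihood can do so for very few eigenbases.

For a measurable $\psi\ge0$, let $\nu_V$ be the probability measure with density $\psi\,e^{-q_V-F(V)}$, whenever the normalizer $F(V)$ is finite. Denote its mean by $m_V$ and its covariance by $C_V$.

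**Lemma A.4.** *Every forbidden $E^\circ$ has a neighborhood $\mathcal O$ and a constant $\eta>0$ with the following property. Fix $p>0$ and integers $k=k(d)$ with $\ln d\ll k\ll d$. For all large $d$ and all $\psi$, the set $\mathcal A_\psi$ of matrices $V$ satisfying*

1. $\int|x|^2d\nu_V\le d^2$,
2. $\|C_V\|_F^2\le d\sqrt{d/k}$,
3. $\nu_V\{x:\text{the profile of }x-m_V\text{ in }V\text{ lies in }\mathcal O\}\ge p$

*has Haar measure at most $e^{-\eta kd}$.*

*Proof.* Let $a,a'$ witness that $E^\circ$ is forbidden. Then
$$\sigma:=1/\lambda_a-1/\lambda_{a'}>0,\qquad 3\chi:=E^\circ_{a'}-E^\circ_a-\sigma E^\circ_aE^\circ_{a'}>0 .$$

*Step 1: Fixing the mean and the normalizer.* On $\mathcal A_\psi$ we have $|m_V|\le d$. By condition 1 and Jensen's inequality, $F$ varies over $\mathcal A_\psi$ by at most $d^2/(2\lambda_1)$. We can therefore partition $\mathcal A_\psi$ into $e^{O(d\ln d)}$ cells, in each of which $m_V$ and $\Theta_Vm_V$ vary by at most $1/d$ and $F$ varies by at most $1$. Since $k\gg\ln d$, it suffices to bound the measure of one cell $\mathcal C$.

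Let $m$ be the mean at one element of $\mathcal C$, and write $e=x-m$. For $V,V'\in\mathcal C$ we have $|(\Theta_V-\Theta_{V'})m|=O(1/d)$. Hence, for a constant $C$,
$$\frac{d\nu_V}{d\nu_{V'}}(x)\le C\exp\big(q_{V'}(e)-q_V(e)\big)\qquad\text{whenever }|e|\le d. \tag{9}$$

*Step 2: One small rotation.* If $Q$ is an $s\times s$ Haar orthogonal matrix and $A$ has rank at most $k\le s$, then
$$\mathbb E\,e^{\langle Q,A\rangle}\le\exp\Big(\frac{s+k+1}{2s^2}\|A\|_F^2\Big). \tag{10}$$
By invariance, it suffices to prove this for $s\times k$ matrices $A$ and a uniform $k$-frame $Q$. A standard Gaussian $s\times k$ matrix has polar decomposition $QP$, where $P$ is independent of $Q$ and $\mathbb EP=\alpha I$. Jensen's inequality bounds the left side of (10) by $\exp(\|A\|_F^2/(2\alpha^2))$. A uniformly chosen singular value has mean $\alpha$, second moment $s$ and fourth moment $s(s+k+1)$. Hölder's inequality gives $\alpha^2\ge s^2/(s+k+1)$, which proves (10).

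Fix a small angle $\varepsilon>0$. Let $T$ be the random orthogonal matrix whose transpose fixes the other blocks and acts on blocks $a,a'$ by
$$(u,v)\mapsto(u\cos\varepsilon+Q^\top v\sin\varepsilon,\ -Qu\sin\varepsilon+v\cos\varepsilon).$$
Then $\|T-I\|_{\rm op}\le\varepsilon$, and $T^{-1}$ has the same law as $T$. With $u=V_a^\top e$ and $v=V_{a'}^\top e$,
$$q_V(e)-q_{VT}(e)=-\tfrac\sigma2\sin^2\!\varepsilon\,(|v|^2-|u|^2)-\sigma\sin\varepsilon\cos\varepsilon\;v^\top Qu .$$

Call a tuple $(e_1,\dots,e_k)$ *good for $V$* if its blocks $u_l,v_l$ in $V$ satisfy
$$\sum_l(|v_l|^2-|u_l|^2)-\sigma\,\frac{s+k+1}{s^2}\Big\|\sum_lv_lu_l^\top\Big\|_F^2\ \ge\ \chi ks. \tag{11}$$
For such a tuple, (10) gives
$$\mathbb E_T\exp\sum_l\big(q_V(e_l)-q_{VT}(e_l)\big)\le\exp\big(-\tfrac12\sigma\chi ks\sin^2\!\varepsilon\big). \tag{12}$$

*Step 3: Good tuples are common.* Let $V\in\mathcal C$, and let $\tilde\nu$ be $\nu_V$ conditioned on the event in condition 3. Let $V'$ be any orthogonal matrix with $\|V'-V\|_{\rm op}\le2\varepsilon$. We claim that, for large $d$, the residuals of $k$ independent draws from $\tilde\nu$ are good for $V'$ with probability at least $3/4$.

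Take $\mathcal O$ bounded. Then each $|e_l|=O(\sqrt d)$, and the profile of $e_l$ in $V'$ is within $O(\varepsilon)+o(1)$ of $\mathcal O$. Choose $\mathcal O$ and $\varepsilon$ small, depending only on $E^\circ$ and the spectrum. With blocks taken in $V'$, each draw then satisfies
$$|v_l|^2-|u_l|^2-\sigma\,\frac{s+k+1}{s^2}|u_l|^2|v_l|^2\ge2\chi s .$$

It remains to bound the off-diagonal terms of the squared norm in (11). The matrix $\Sigma=\int ee^\top d\tilde\nu$ satisfies
$$0\preceq\Sigma\preceq\big(C_V+(m_V-m)(m_V-m)^\top\big)/p .$$
For $l\ne l'$, both $\mathbb E\langle u_l,u_{l'}\rangle^2$ and $\mathbb E\langle v_l,v_{l'}\rangle^2$ are at most $\|\Sigma\|_F^2$. By condition 2,
$$\mathbb E\sum_{l\ne l'}|\langle u_l,u_{l'}\rangle\langle v_l,v_{l'}\rangle|\le k^2\|\Sigma\|_F^2=O\big(kd^2\sqrt{k/d}\big)=o(ks^2).$$
Markov's inequality proves the claim.

*Step 4: Change of measure.* Let $V^0$ be Haar, and put $V^1=V^0T_1$ and $V^2=V^1T_2$ for independent copies $T_1,T_2$ of $T$. Given $V^1$, the matrices $V^0$ and $V^2$ are independent and identically distributed. Therefore
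$$\Pr(V^0,V^2\in\mathcal C)\ge\mathrm{Haar}(\mathcal C)^2 .$$

Let $\mathcal T$ be the set of tuples that are good for both $V^0$ and $V^1$ and have all $|e_l|\le d$. When $V^0,V^2\in\mathcal C$, Step 3 and (9) give
$$\frac{p^k}2\le\nu_{V^2}^{\otimes k}(\mathcal T)\le C^k\int_{\mathcal T}e^{\sum_l(q_{V^0}-q_{V^1})(e_l)}\;e^{\sum_l(q_{V^1}-q_{V^2})(e_l)}\,d\nu_{V^0}^{\otimes k}.$$
Take expectations over this event, and drop the restriction $V^2\in\mathcal C$ on the right. For fixed $V^0$ and a fixed tuple, apply (12) first to $T_2$ and then to $T_1$. The result is
$$\mathrm{Haar}(\mathcal C)^2\le2(C/p)^k\exp(-\sigma\chi ks\sin^2\!\varepsilon).$$
Summing over the cells proves the lemma. ∎

Given $H$, the basis $U$ is uniform among the ordered eigenbases and independent of everything else. We may therefore condition on $U$ in place of $H$, and use $P=U_aU_a^\top$ in Lemma A.1. For a blind triple, write $D_a$ for the corresponding error $D(P)$.

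**Lemma A.5.** *Let $\gamma>0$, and let $c_a>0$ be a nonincreasing function of $\lambda_a$. Blind triples with knowledge $o(d^2)$ and rate at most $r$ satisfy, uniformly,*
$$\operatorname{avg}_ac_a(1-D_a)-\gamma r\ \le\ G^*+o(1),\qquad G^*:=\sup_{\omega\ge0}\Big[\operatorname{avg}_a\frac{c_a\,\omega\lambda_a}{1+\omega\lambda_a}-\gamma R(\omega)\Big].$$

*Proof.* Choose $k$ with $\ln d\ll k\ll d$ so that the knowledge is $o(kd)$, and put $\delta=(k/d)^{1/4}$. By (F1), there is $t\le\delta$ such that appending the Gaussian observation $Z_t$ of $x$ leaves a posterior covariance $C$ with
$$\mathbb E\|C\|_F^2\le\lambda_+d/\delta .$$
This raises the rate by $o(1)$ and the knowledge by $o(d)$, and it does not raise any $D_a$. We may thus assume that $M$ contains this observation. Let $m$ be the posterior mean, $e=x-m$, and $E$ the profile of $e$ in $U$.

*The profile avoids forbidden points.* By Markov's inequality, conditions 1 and 2 of Lemma A.4 hold for $V=U$ and $\psi=\psi_M$ with probability $1-o(1)$. Data processing applied to the event $U\in\mathcal A_{\psi_M}$ gives
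$$\Pr(U\in\mathcal A_{\psi_M})\le\frac{I(U;M)+\ln2}{\eta kd}=o(1).$$
Hence $\Pr(E\in\mathcal O)\le p+o(1)$ for every $p>0$, so this probability tends to zero.

*The profile is at most the prior variance.* We have
$$sE_a\le|U_a^\top x|^2+2|\langle U_a^\top e,U_a^\top m\rangle| .$$
The last inner product has expected absolute value at most $(\mathbb E\|C\|_F\;\mathbb E|m|^2)^{1/2}=o(d)$. Thus $E_a\le\lambda_a+o(1)$ in probability.

*The objective is bounded by a function of the profile.* Put $\bar E_a=E_a+1/s$. Applying (F2) to each block gives $r\ge\frac12\mathbb E\operatorname{avg}_a\ln(\lambda_a/\bar E_a)-o(1)$. The left side of the lemma is therefore at most $\mathbb EG(\bar E)+o(1)$, where
$$G(E)=\operatorname{avg}_a\Big[c_a\Big(1-\frac{E_a}{\lambda_a}\Big)-\frac\gamma2\ln\frac{\lambda_a}{E_a}\Big]=\operatorname{avg}_a\Big[\frac{c_a\omega_a\lambda_a}{1+\omega_a\lambda_a}-\frac\gamma2\ln(1+\omega_a\lambda_a)\Big].$$

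*Equal precisions are best.* Suppose $E$ is not forbidden and all $E_a\le\lambda_a$, so that all $\omega_a\ge0$. The $a$th term is unimodal in $\omega_a\ge0$, with its peak at
$$\omega_a^\circ=\max\{0,(2c_a/\gamma-1)/\lambda_a\}.$$
This peak is a nonincreasing function of $\lambda_a$, whereas $\lambda_a<\lambda_{a'}$ implies $\omega_a\le\omega_{a'}$. So the number $\bar\omega=\max_a\min\{\omega_a,\omega_a^\circ\}$ lies between $\omega_a$ and $\omega^\circ_a$ for every $a$. Replacing each $\omega_a$ by $\bar\omega$ does not decrease $G$. Hence $G(E)\le G^*$.

Finally, $G$ is continuous and bounded above, and it tends to $-\infty$ when a coordinate tends to $0$ or $\infty$. For $\epsilon>0$, the set $\{G\ge G^*+\epsilon\}$ is therefore compact. Each of its points is forbidden or has some $E_a>\lambda_a$, and so has a neighborhood that contains $\bar E$ with probability $o(1)$. A finite subcover gives $\mathbb EG(\bar E)\le G^*+\epsilon+o(1)$. ∎

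**Completion of Theorem 4.2.** Let $\mathcal J(b)$ be the closure of the set of vectors $J(\pi)$ feasible in Definition 4.1. It is compact and convex. Let $J^*$ minimize $\operatorname{avg}_a1/J_a$ over it. Its entries are positive and are a nondecreasing function of $\lambda_a$, so the weights $c_a=(J_a^*)^{-2}$ are allowed in Lemma A.5.

Define $\Psi(b')=\max_{J\in\mathcal J(b')}\operatorname{avg}_ac_aJ_a$. First-order optimality of $J^*$ gives $\Psi(b)=1+\Phi(b)$. The function $\Psi$ is concave and increases to $\operatorname{avg}_ac_a$ without reaching it. It thus has a supergradient $\gamma>0$ at $b$. Testing with point masses gives $G^*\le\Psi(b)-\gamma b$.

Apply Lemma A.5 to each sender with $r_j\le\ln d$. For the others its conclusion is trivial, because $G^*\ge0$. With $\bar J_a=\frac1n\sum_j(1-D_{j,a})$, averaging gives
$$\operatorname{avg}_ac_a\bar J_a\le1+\Phi(b)+o(1).$$
Sum (5) over the blocks and use $1/y\ge2/J_a^*-c_ay$. This yields
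$$\frac{2n}d\,\mathbb Ef(\hat w)\ge\operatorname{avg}_a\frac1{\bar J_a+1/(n\lambda_-)}\ge1+\Phi(b)-o(1),$$
which matches the upper bound.

It remains to find the asymptotics of $\Phi$. As $\omega\to\infty$, we have $e^{2R(\omega)}\sim\omega\,\mathrm{GM}$, and a point mass at $\omega$ has overhead $1/(\omega\,\mathrm{HM})$. This gives the upper estimate. For the lower estimate, use $1/J-1\ge1-J$. For each $\epsilon\in(0,1)$ there is $D_0>0$ such that
$$\operatorname{avg}_a\frac1{1+\omega\lambda_a}\ge\min\Big\{D_0,\ (1-\epsilon)\frac{\mathrm{GM}}{\mathrm{HM}}e^{-2R(\omega)}\Big\}\qquad\text{for all }\omega\ge0 .$$
Now apply (F3). ∎

### A.5 The Two-Level Spectrum

We return to bits, with $\lambda_1=1$ and $\lambda_2=K$.

**Proof of the lower bounds in Counterexample 4.1.** Concavity and monotonicity give
$$R(\omega)\ge\tfrac14\log(1+\omega K)\ge\tfrac14\log(1+K)\,\frac{\omega}{1+\omega}.$$
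Thus $J_1\le4b/\log(1+K)$. Together with $J_2\le1$ and Theorem 4.2, this gives the general bound.

For $K=2^{20}$, we claim that $R(\omega)\ge7\omega/(1+\omega)$. On $[0,1/8]$ this follows from concavity and $R(1/8)\ge17/4$. For consecutive points $\omega<\omega'$ of the list $1/8,1,3,5,8,14,16$, direct evaluation gives $R(\omega)\ge7\omega'/(1+\omega')$. Also $R(16)\ge7$. Monotonicity proves the claim. At $b=4$ it gives $J_1\le4/7$, so $\Phi(4)\ge3/8$. ∎

**Proof of Proposition 4.3.** For a positive definite $\Omega$, the function
$$X\mapsto\det(\Omega)^{-d/4}\det(X^\top\Omega^{-1}X)^{-d/2}$$
is a probability density with respect to the uniform measure on orthonormal $d\times(d/2)$ frames [25]. Use it, with $\Omega=\bar\Theta$, as a trial posterior for $U_1$ given $W$. Nonnegativity of relative entropy gives
$$\beta d^2\ge-\tfrac d4\,\mathbb E\log\det\bar\Theta-\tfrac d2\,\mathbb E\log\det(U_1^\top\bar\Theta^{-1}U_1).$$
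Since $U_1U_1^\top\preceq\Theta$, the last matrix has expected trace at most $d$. Its expected log-determinant is therefore at most $d/2$. Hence $\frac1{2d}\mathbb E\log\det\bar\Theta\ge-2\beta-\frac12$. Adding $-\frac1{2d}\log\det\Theta=\frac14\log K$ proves the lower bound.

For the upper bound, the projections of rank $d/2$ have an operator-norm $t$-net of size at most $(C_0/t)^{d^2/4}$, for an absolute constant $C_0$ [26]. One point suffices when $t=1$. Take $t=\min\{1,C_02^{-4\beta}\}$, and let $W$ be a net point nearest to $U_1U_1^\top$. Put
$$\Omega=W+(t^2+1/K)(I-W).$$
Then $\operatorname{tr}(\Theta W)\le d/2$ and $\operatorname{tr}(\Theta(I-W))\le(t^2+1/K)d/2$, so $\operatorname{tr}(\Theta\Omega^{-1})\le d$. The same holds with $\bar\Theta$ in place of $\Theta$, which implies $\det\bar\Theta\le\det\Omega$. Therefore
$$\Delta_d(\beta)\le\tfrac14\log(1+Kt^2)\le\max\{\tfrac14\log K-2\beta,\ 0\}+C .\qquad∎$$
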